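# Diffusion Planning with Real-Time Budgets: A Tight Trade-off between Score Accuracy and Inference Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion planners for safe offline reinforcement learning are trained once and then steered toward a budget that arrives at test time. If the budget is met with probability $e^{-\epsilon}$ in the data, rejection sampling needs about $e^{\epsilon}$ trajectories. We determine when a pretrained model can do better. For an objective that depends on a fixed number of linear statistics, such as the return and the cumulative costs, we characterize the worst-case number of denoiser calls. Up to polynomial overheads, it is the best *multiplicative* error with which polynomials of degree $\Theta(\log(1/\delta))$ approximate the objective, where $\delta$ is the $L^2$ error of the denoiser. The data distribution is any bounded distribution, in any dimension. For a hard budget with relative tolerance $\gamma$, this gives a threshold at $\delta=e^{-\Theta(\epsilon/\gamma)}$. Below it, $\mathrm{poly}(\epsilon)$ calls suffice for every budget, without retraining. Above it, no algorithm substantially beats rejection sampling. The algorithm, **S**igned-**T**ilt **E**xtrapolation for **B**udget **I**nference (**STEBI**), rests on a self-correction theorem that recovers a denoiser far outside its training distribution.

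## 1 Introduction

A deployed controller often learns its safety budget only when it has to act, too late for retraining. Lin et al. (2023) formulated this as the *real-time budget constraint problem*. They showed that if the behavior distribution $p$ meets the budget $b$ with probability at least $e^{-\epsilon}$, then the best safe trajectory distribution in a KL ball around $p$ has the form
$$q_b^*(x)\propto p(x)\,e^{\alpha R(x)}\,\mathbf 1\{C(x)\le b\}.\tag{1}$$
Their algorithm, TREBI, trains a diffusion model of $p$ and steers it with reward and cost gradients.

Their guarantees concern exact samples from (1), which gradient guidance need not produce. Rejection sampling does produce them, but its cost grows like $e^{\epsilon}$, so it is slowest for the tight budgets that matter most. This leaves the premise of the approach open. *Can one unconditional diffusion model, learned with some error, serve every budget at a cost polynomial in $\epsilon$?*

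We answer this question as a special case of a general characterization.

- **Upper and lower bounds for every low-dimensional objective** (Theorem 4.1). Both are governed by one quantity from polynomial approximation.
- **An exponential speedup for budgets** (Corollary 4.2(i)). At fixed tolerance, a denoiser error polynomial in $e^{-\epsilon}$ allows sampling with $\mathrm{poly}(\epsilon)$ calls. Polynomially small error is needed in any case for the model to represent the safe trajectories.
- **A matching barrier** (Corollary 4.2(ii)). The degree of that polynomial must be of order $1/\gamma$. Otherwise every algorithm needs nearly $e^{\epsilon}$ calls.

The algorithm writes a polynomial approximation of the objective as a *signed* sum of exponential tilts. Each tilt amounts to a shift of the denoiser's input. The shifted inputs can lie where an $L^2$ guarantee says nothing, so we recover the denoiser there by rational extrapolation along a random curve. The lower bound turns the dual of the same approximation problem into an unstructured search problem.

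## 2 Related Work

**Safe Offline RL.** TREBI builds on Diffuser (Janner et al., 2022), and later work refines its guidance (R. Chen et al., 2026). We study the sampling problem underlying these planners.

**Guidance and Hard Constraints.** Guidance can fail to sample the intended tilted law (Chidambaram et al., 2024). Guo et al. (2026) and Jaiswal & Farooque (2026) impose hard constraints by learning a Doob $h$-function for the given constraint. STEBI learns nothing after the constraint is specified.

**Complexity of Steering.** The closest results are due to Moitra, Risteski & Rohatgi (2026a,b). Given a score oracle, they sample linear tilts. From these they obtain low-rank positive-definite quadratic tilts and low-dimensional convex rewards. They also prove hardness for a rank-one negative-definite tilt with exponentially large entries. We take the linear-tilt primitive from their work. Nonnegative mixtures of tilts are log-convex and cannot imitate a budget cutoff, which is why we need signed sums. Gupta et al. (2024) prove cryptographic hardness of posterior sampling with many measurements, and Xun & Price (2026) prove query lower bounds for unconditional sampling. To our knowledge, no earlier algorithm provably beats rejection sampling for (1) with an arbitrary bounded prior and an $L^2$-accurate score.

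**Techniques.** We use the stochastic localization form of diffusion sampling (Eldan, 2013; Montanari, 2023). The sampler's inner loop adapts the first-order rejection sampling of F. Chen et al. (2026), with the Maurey–Pisier Gaussian interpolation. Self-correction along random curves and Berlekamp–Welch decoding come from algebraic complexity (Lipton, 1991; Gemmell & Sudan, 1992). The duality between approximation and moment matching is classical in statistics (Lepski et al., 1999; Wu & Yang, 2016). Our step polynomial follows Diakonikolas et al. (2010).

## 3 Preliminaries

### 3.1 Problem Setting

A trajectory is a vector $x\in\mathbb R^d$ listing its states, actions, rewards and costs. Its return and cumulative costs are therefore linear in $x$. We rescale so that the behavior distribution $p$ is supported in the unit ball.

The planner is given $k$ statistics
$$S(x)=(\langle a_1,x\rangle,\dots,\langle a_k,x\rangle),\qquad \|a_i\|\le\kappa,$$
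normalized so that $S(x)\in[-1,1]^k$ on the support of $p$. We take $\kappa\ge2\sqrt k$. For undiscounted trajectories with $d_0$ coordinates in $[-1,1]$ per step, the average cost has $\|a_i\|=\sqrt{d_0}$ at every horizon.

Throughout, $k$ is fixed. The constant $K$ and the constants in $O(\cdot)$ depend only on $k$. The letters $\xi,\xi'$ denote independent standard Gaussian vectors.

### 3.2 Real-Time Objectives

An objective is a weight $h:[-1,1]^k\to[0,1]$, extended to $\mathbb R^k$ by projection onto the cube. Its target is $q_h(dx)\propto h(S(x))\,p(dx)$. We assume the coverage condition
$$Z:=\mathbb E_p\,h(S(x))\ge m:=e^{-\epsilon},\qquad\epsilon\ge1.\tag{2}$$

Following the usual early-stopping convention, an algorithm **$(\sigma,\eta)$-samples** a law $q$ if its output is within total variation $\eta$ of $q*\mathcal N(0,\sigma^2I)$.

For budgets, let $S=(R,C_1,\dots,C_{k-1})$. A **$\gamma$-softening** of (1) is a law proportional to $p\,e^{\alpha R}\varphi$, where $0\le\varphi\le1$ and

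- $\varphi(x)=1$ if $C_i(x)\le b_i$ for all $i$;
- $\varphi(x)=0$ if $C_i(x)\ge b_i+\gamma$ for some $i$.

If no cost falls strictly between $b_i$ and $b_i+\gamma$, as with suitably scaled integer costs, the softening is exactly $q_b^*$.

### 3.3 The Diffusion Model

For $t\ge0$ and $y\in\mathbb R^d$, define
$$p_{t,y}(dx)\propto e^{\langle y,x\rangle-t\|x\|^2/2}\,p(dx),\qquad D(t,y)=\mathbb E_{p_{t,y}}[x].$$
Then $p_{t,y}$ is the posterior of $x$ given $y=tx+\sqrt t\,\xi$, and $D$ is the denoiser at noise variance $1/t$. It determines the score by Tweedie's formula. The planner accesses $p$ only by calling a function $\hat D$ that satisfies
$$\mathbb E_{x\sim p,\;y=tx+\sqrt t\xi}\,\|\hat D(t,y)-D(t,y)\|^2\le\delta^2\qquad\text{for all }t>0.\tag{3}$$
An *instance* consists of $p$, $S$ and $\hat D$. Cost is the expected number of calls, and arithmetic is over the reals.

Deleting a component of mass $m$ from $p$ changes $D$ by at most $2\sqrt m$ in the norm (3). Hence every method, including rejection sampling, needs $\delta$ to be polynomially small in $m$.

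## 4 Signed-Tilt Extrapolation for Budget Inference (STEBI)

Subsection 4.1 states the characterization and its consequences. Subsection 4.2 gives the algorithm, and Subsection 4.3 states the two main tools of the analysis.

### 4.1 An Approximation Perspective on Guidance

Define the **degree-$n$ distortion** of $h$ by
$$\rho_n(h)=\min\big\{\rho:\ h+m\le P\le\rho\,(h+m)\text{ on }[-1,1]^k\text{ for some polynomial }P,\ \deg P\le n\big\}.$$
The constant polynomial $1+m$ gives $\rho_n\le2e^{\epsilon}$, which corresponds to rejection sampling.

**Theorem 4.1.** *There is a constant $K$ with the following property. Suppose that $\log(h+m)$ is $\Lambda$-Lipschitz, $0<\eta\le1/10$, and $0<\sigma\le\eta/(K\kappa(\Lambda+\epsilon))$.*

*(i) If $n\ge\epsilon$ and $\delta\le(\sigma\kappa^{-n})^{K}$, then on every instance satisfying (2), STEBI $(\sigma,\eta)$-samples $q_h$ at cost at most*
$$K\,\rho_n(h)\,\sigma^{-2}\big(n\log\kappa+\log(1/\sigma)\big)^{k+4}.$$

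*(ii) If $n\ge K\epsilon$ and $\delta\ge\kappa^{-n/K}$, then any algorithm that $(\sigma,\eta)$-samples $q_h$ on all instances satisfying (2) has cost at least*
$$\rho_n(h)/160-1$$
*on some instance of dimension $k+O(\epsilon)$.*

*Proof.* See Appendices A.3 and A.4. ∎

When $\sigma\ge\kappa^{-n}$, both parts concern degrees $n=\Theta(\log(1/\delta)/\log\kappa)$. The accuracy of the model thus determines a polynomial degree, and the distortion left at that degree must be paid for in calls. The upper bound has no further dependence on the dimension or the horizon.

**Corollary 4.2 (hard budgets).** *Let $\alpha\ge0$ and $0<\gamma<1$. Consider instances in which all budgets are met together with probability at least $e^{-\epsilon}$. For a sufficiently large $K$:*

*(i) If $\sigma,\eta\in(0,1/10]$ and $\delta\le(\sigma\eta)^K\kappa^{-K(\epsilon+\alpha)/\gamma}$, then STEBI $(\sigma,\eta)$-samples a $\gamma$-softening of $q_b^*$ at cost $\mathrm{poly}(\epsilon,\alpha,\kappa,1/\gamma,1/\sigma,1/\eta)$.*

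*(ii) Let $0<\lambda<1$, $\gamma\le\lambda^2/K$, $\sigma\le1/(16\sqrt\epsilon)$ and $\delta\ge\kappa^{-\lambda^2\epsilon/(K\gamma)}$. Even with one budget and $\alpha=0$, an algorithm that always $(\sigma,1/10)$-samples some $\gamma$-softening has worst-case cost at least $e^{(1-\lambda)\epsilon}/160-1$.*

*Proof.* See Appendix A.5. ∎

In part (i), the same denoiser serves all budgets. In part (ii), the algorithm may choose the softening. Since $q_b^*$ is a softening for every $\gamma$, part (ii) also shows that at zero tolerance no $\delta>0$ permits a worst-case improvement in the exponent of rejection sampling.

**Corollary 4.3 (arbitrary Lipschitz rewards).** *Let $r:[-1,1]^k\to\mathbb R$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, and let $\sigma,\eta\in(0,1/10]$. If $\delta\le(\sigma\eta)^K\kappa^{-K\Lambda^2}$ for a sufficiently large $K$, then the law proportional to $p\,e^{r(S)}$ can be $(\sigma,\eta)$-sampled at cost $\mathrm{poly}(\Lambda,\kappa,1/\sigma,1/\eta)$.*

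*Proof.* See Appendix A.5. ∎

This covers the hinge-penalized target of TREBI's guidance. With exact scores it removes the convexity requirement from low-dimensional steering. In particular, negative-definite tilts of fixed rank are tractable when their entries are polynomially bounded.

### 4.2 The Algorithm

Let $P$ attain $\rho=\rho_n(h)$, with $n\ge\epsilon$. Any other feasible pair $(P,\rho)$ with $\rho\le2/m$ can be used in the same way, and the corollaries use explicit ones. We first express $P$ through tilts.

**Lemma 4.4.** *There is a function $f(x)=\sum_jw_je^{\langle u_j,x\rangle}$ with $O(n^k)$ terms, $\|u_j\|=O(n)$ and $\sum_j|w_j|\le\kappa^{O(n)}$, such that on the support of $p$,*
$$h(S)+m/2\le f\le2\rho\,(h(S)+m).$$

*Proof.* See Appendix A.1. ∎

Let $p^f\propto pf$, and let $D^f$ be its denoiser. Write $M_j=\mathbb E_{p_{t,y}}e^{\langle u_j,x\rangle}$. Tilting $p_{t,y}$ by $e^{\langle u,x\rangle}$ gives $p_{t,y+u}$, so
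$$\log M_j=\int_0^1\langle u_j,D(t,y+su_j)\rangle\,ds,\tag{4}$$
$$\bar f(t,y):=\mathbb E_{p_{t,y}}f=\sum_jw_jM_j,\qquad D^f(t,y)=\frac{\sum_jw_jM_j\,D(t,y+u_j)}{\bar f(t,y)}.\tag{5}$$
These identities give the exact guidance for $f$ in terms of the unconditional denoiser. Evaluating them by quadrature and by Lemma 4.5 below yields estimates $\tilde f$ and $\tilde D^f$.

Set $T=K_1(n\log\kappa+\log(1/\sigma))$, where $K_1$ is a large constant depending only on $k$. Set $\Delta=\sigma^{-2}/\lceil100T\sigma^{-2}\rceil$.

> **Algorithm 1: STEBI**
>
> **Require:** denoiser $\hat D$, weight $h$, expansion $f$, noise level $\sigma$.
>
> 1. Set $t\leftarrow0$ and $y\leftarrow0$.
> 2. Draw $g\sim\mathcal N(0,\Delta I)$ and $N\sim\mathrm{Poisson}(2)$.
> 3. For $i=1,\dots,N$, draw fresh $g'\sim\mathcal N(0,\Delta I)$ and $\theta\sim\mathrm{Unif}[0,\pi/2]$. Let $\hat W_i$ be the following number, clipped to $[-1,1]$:
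> $$\tfrac\pi2\big\langle g\cos\theta-g'\sin\theta,\ \tilde D^f(t+\Delta,\ y+g\sin\theta+g'\cos\theta)\big\rangle.$$
> 4. With probability $\prod_i(1+\hat W_i)/2$, set $y\leftarrow y+g$ and $t\leftarrow t+\Delta$.
> 5. If $t<\sigma^{-2}$, go to step 2.
> 6. Put $Y=\sigma^2y$. Return $Y$ with probability $\min\{1,h(S(Y))/\tilde f(t,y)\}$. Otherwise go to step 1.

### 4.3 Theoretical Analysis

The shifts in (5) have length up to $T$. At $t=1$, such a shift can lead to a region of probability $e^{-\Theta(T^2)}$, whereas we assume only $\delta=e^{-O(T)}$. The model may be entirely wrong there. The next lemma recovers the correct value from calls at lower noise levels.

**Lemma 4.5 (self-correction).** *There is an absolute constant $K_0$ with the following property. Let $T\ge1$, $t\ge0$ and $\delta\le e^{-K_0T}$. Let $x$ have density at most $e^T$ with respect to $p$, and let*
$$y=tx+\sqrt t\,\xi+v(x),\qquad\|v(x)\|\le T,$$
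*with $\xi$ independent of $x$. Given $(t,y,T)$, a randomized procedure makes $O(T)$ calls to $\hat D$ and, with probability at least $1-e^{-T}$, returns a vector within $e^{-T}$ of $D(t,y)$.*

*Proof.* See Appendix A.2. ∎

At $t=0$ this is a worst-case to average-case reduction. It computes the mean of *any* linear tilt of $p$ of length at most $\log(1/\delta)/K_0$, to error $\delta^{1/K_0}$.

The lower bound holds even if the algorithm has some freedom in its target. For continuous $0\le\ell\le u\le1$ on the cube, let $\rho_n(\ell,u)$ be the least $\rho$ for which some polynomial of degree at most $n$ satisfies $\ell+m\le P\le\rho(u+m)$.

**Proposition 4.6.** *Let $n\ge K\epsilon$, $\delta\ge\kappa^{-n/K}$ and $\sigma\le1/(16\sqrt\epsilon)$, with $K$ sufficiently large. Suppose that on every instance with $\mathbb E_p\ell(S)\ge m$, an algorithm $(\sigma,1/10)$-samples a law proportional to $p\varphi$ for some $\varphi$ with $\ell(S)\le\varphi\le u(S)$. Then its cost is at least $\rho_n(\ell,u)/160-1$ on some such instance of dimension $k+O(\epsilon)$.*

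*Proof.* See Appendix A.4. ∎

The hard instance hides one cluster among many. At high noise, the special cluster looks like the others because their low-order moments agree. At low noise it can be recognized, but each call inspects only one cluster.

## 5 Conclusion

For objectives of a few linear statistics, the cost of steering a diffusion model is governed by multiplicative polynomial approximation, at a degree set by the score accuracy. A single model can therefore serve all real-time budgets exponentially faster than rejection sampling, and we have identified the accuracy required up to a constant in the exponent.

The constants in our proofs are large, so STEBI is not yet a practical replacement for gradient guidance. Its cost is exponential in the number of statistics. Finally, the results concern sampling the planned trajectory law. Executing such a plan under stochastic dynamics raises the separate consistency issue discussed by Lin et al. (2023).

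## A Proofs and Derivations

We use three standard facts.

**(F1) Hermite expansion.** Write $e^{s\langle\xi,x\rangle-s^2\|x\|^2/2}=\sum_js^jH_j(\xi,x)$. Then $H_j(\xi,\cdot)$ is a homogeneous polynomial of degree $j$, and $\mathbb E_\xi H_j^2=\|x\|^{2j}/j!$.

**(F2) Bernstein's lemma** (Ransford, 1995). A univariate polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ satisfies $|P(z)|\le e^{n|\mathrm{Im}\arccos z|}\le(2|z|+1)^n$ for $z\in\mathbb C$.

**(F3) Normalization.** For nonzero finite measures $\mu,\mu'\ge0$, the total variation distance between their normalizations is at most $\|\mu-\mu'\|_1/\|\mu'\|_1$.

### A.1 Proof of Lemma 4.4

Since $\rho\le2/m$ and $n\ge\epsilon$, we have $0<P\le4e^n$ on the cube. Put
$$\omega_i=\kappa\big(e^{\langle a_i,x\rangle/(4\kappa)}-1\big).$$
On the support of $p$ we have $|\omega_i|\le1/3$ and $P(S(x))=\Phi(\omega)$, where
$$\Phi(\omega)=P\big(4\kappa\log(1+\omega_1/\kappa),\dots,4\kappa\log(1+\omega_k/\kappa)\big).$$

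Because $\kappa\ge2$, the function $\Phi$ is analytic near the closed unit polydisc, where each argument of $P$ has modulus at most $8$. Applying (F2) in each variable bounds $\Phi$, and hence each of its Taylor coefficients, by $B=4e^n17^{kn}$.

Let $f$ be the Taylor series truncated at degree $n'$ in each variable. On the support, the error is at most $Bk(3/2)^k3^{-n'}$. This is at most $m/2$ for some $n'=O(n)$, which gives the stated inequalities.

Expanding the powers of $\omega_i$ writes $f$ as a sum over $j\in\{0,\dots,n'\}^k$ with $u_j=\sum_ij_ia_i/(4\kappa)$. Thus $\|u_j\|\le kn'/4$ and $\sum_j|w_j|\le B(n'+1)^k(2\kappa)^{kn'}$. ∎

### A.2 Proof of Lemma 4.5

**A random curve.** Draw $\xi'$ and define $(t_r,y_r)=(t+r^2T,\ y+r\sqrt T\xi')$ for $r\ge0$. Then $D(t_r,y_r)=G(r)/F(r)$, where
$$\big(F(r),G(r)\big)=\mathbb E_{X\sim p_{t,y}}\Big[(1,X)\,e^{r\sqrt T\langle\xi',X\rangle-r^2T\|X\|^2/2}\Big].$$
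In particular, $F(0)=1$ and $G(0)=D(t,y)$.

By (F1), the Taylor coefficients of $F$ and $G$ satisfy $\mathbb E|F_j|,\ \mathbb E\|G_j\|\le T^{j/2}/\sqrt{j!}$. Cauchy–Schwarz gives $\sum_ja^j/\sqrt{j!}\le\sqrt2e^{a^2}$. By Markov's inequality, with probability at least $1-e^{-T}/2$,
$$\sum_j512^j\big(|F_j|+\|G_j\|\big)\le B:=6e^{(512^2+1)T}.$$
Let $F^J,G^J$ be the truncations at a degree $J$ chosen below, and put $\beta=2^{-8J}$. On this event, for $0\le r\le2$,
$$|F|,\ |F^J|\le B,\qquad|F-F^J|+\|G-G^J\|\le B\beta.\tag{6}$$

**The calls are accurate.** Call $\hat D$ at the points of the curve with $r_i=1+i/(2J)$, for $0\le i\le2J$. Project the answers onto the unit ball and denote them by $d_i$.

Given $x$, the vector $y_{r_i}$ is Gaussian with covariance $t_{r_i}I$, where $t_{r_i}\ge T$. Its mean differs from $t_{r_i}x$ by $v(x)-r_i^2Tx$, which has norm at most $5T$. The likelihood ratio of $(x,y_{r_i})$ with respect to the law in (3) therefore has second moment at most $e^{T}e^{25T}$. By Cauchy–Schwarz,
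$$\mathbb E\|d_i-D(t_{r_i},y_{r_i})\|\le e^{13T}\delta.$$
Hence all answers have error at most $\beta$, except with probability
$$(2J+1)e^{13T}\delta/\beta.\tag{7}$$
In that case (6) gives $\|G^J(r_i)-F^J(r_i)d_i\|\le2B\beta$ for every $i$.

**Decoding.** Find a scalar polynomial $A$ with $A(0)=1$ and a vector polynomial $V$, both of degree at most $J$, that minimize
$$\sum_i\Big(\|V(r_i)-A(r_i)d_i\|^2+\beta^2A(r_i)^2\Big).$$
This is a linear least-squares problem. Return $V(0)$, projected onto the unit ball.

The pair $(F^J,G^J)$ has objective at most $(B'\beta)^2$, where $B'=B\sqrt{5(2J+1)}$. So the minimizer satisfies $\|V(r_i)-A(r_i)d_i\|\le B'\beta$ and $|A(r_i)|\le B'$.

The polynomial $E=VF^J-AG^J$ has degree at most $2J$. At $r_i$ it equals
$$(V-Ad_i)F^J-A(G^J-F^Jd_i),$$
so $\|E(r_i)\|\le3BB'\beta$. The absolute Lagrange weights for evaluation at $0$ sum to at most
$$\sum_{i=0}^{2J}\frac{(4J)^{2J}}{i!\,(2J-i)!}=\frac{(8J)^{2J}}{(2J)!}\le(4e)^{2J}\le2^{7J}.$$
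Therefore $\|V(0)-D(t,y)\|=\|E(0)\|\le3BB'2^{-J}$.

Choose $J=O(T)$ so that this is at most $e^{-T}$. Then choose $K_0$ so that (7) is at most $e^{-T}/2$. ∎

### A.3 Proof of Theorem 4.1(i)

Take $K_1$ large enough that $\|u_j\|\le T-1$, $\sum_j|w_j|\le e^T$ and $16/m^2\le e^T$. Further lower bounds on $K_1$ appear below. We then choose $K$ large enough that $\delta\le e^{-10K_0T}$. On the support we have $m/2\le f\le8/m$, so $p^f$ has density at most $e^T$ with respect to $p$.

**Step 1: estimating the guidance.** Let $x\sim p^f$ and $y=tx+\sqrt t\xi+v(x)$ with $\|v(x)\|\le1$. We claim that $O(T^{k+3})$ calls produce estimates satisfying
$$|\bar f/\tilde f-1|\le e^{-2T},\qquad\|\tilde D^f-D^f\|\le e^{-2T}\tag{8}$$
at $(t,y)$, with probability at least $1-e^{-4T}$.

The integrand of (4) is
$$\psi(s)=\frac{\mathbb E_{p_{t,y}}\big[\langle u_j,X\rangle e^{s\langle u_j,X\rangle}\big]}{\mathbb E_{p_{t,y}}\big[e^{s\langle u_j,X\rangle}\big]}.$$
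For $|\mathrm{Im}\,s|\le1/T$, the real part of the denominator is at least $\cos(1)$ times its value at $\mathrm{Re}\,s$. So $\psi$ is analytic and bounded by $2T$ on this strip.

Split $[0,1]$ into $\lceil T\rceil$ equal intervals, and use Gauss–Legendre quadrature with $\lceil10T\rceil$ nodes on each. The weights are positive and sum to one. Taylor expansion about each midpoint bounds the quadrature error by $8T\,4^{-10T}$.

Evaluate every value of $D$ needed in (4) and (5) by Lemma 4.5, with parameter $10T$. There are $O(T^{k+2})$ such values. For large $K_1$, all have error at most $e^{-10T}$ with probability at least $1-e^{-4T}$.

On this event, each $\log M_j$ has error at most $9Te^{-10T}$. Since $M_j\le e^T$, both sums in (5) have error at most $19Te^{-8T}$. Round the estimate $\tilde f$ up to $m/2$ if it is smaller, which only reduces its error. Since $m/2\ge e^{-T}$, both errors in (8) are at most $38Te^{-7T}\le e^{-2T}$.

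Finally, project $\tilde D^f$ onto the unit ball. Its root mean square error is then at most $3e^{-2T}$.

**Step 2: one diffusion step.** Let $\nu^f_t$ be the law of $tx+\sqrt t\xi$ for $x\sim p^f$, and suppose $y\sim\nu_t^f$. The exact increment from time $t$ to $t+\Delta$ has law $\int\mathcal N(\Delta x,\Delta I)\,p^f_{t,y}(dx)$. Its density with respect to $\mathcal N(0,\Delta I)$ is proportional to $e^{\Psi(g)}$, where
$$\Psi(g)=\log\mathbb E_{p^f}e^{\langle y+g,x\rangle-(t+\Delta)\|x\|^2/2},\qquad\nabla\Psi(g)=D^f(t+\Delta,y+g).$$

Put $g_\theta=g\sin\theta+g'\cos\theta$, let $\dot g_\theta$ be its derivative in $\theta$, and set $W=\frac\pi2\langle\dot g_\theta,\nabla\Psi(g_\theta)\rangle$. Integrating over $\theta$ gives
$$w:=\mathbb E[W\mid y,g]=\Psi(g)-\mathbb E_{g'}\Psi(g').$$
Let $\hat w=\mathbb E[\hat W_1\mid y,g]\in[-1,1]$. By the Poisson generating function, step 4 of the algorithm accepts with probability $e^{\hat w-1}\ge e^{-2}$. The accepted increment therefore has density proportional to $e^{\hat w}$, and it costs $O(1)$ expected evaluations of $\tilde D^f$.

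For each $\theta$, the vectors $g_\theta$ and $\dot g_\theta$ are independent $\mathcal N(0,\Delta I)$ variables. This has two consequences.

- The evaluation point $y+g_\theta$ has the form required in Step 1 at time $t+\Delta$, with $v(x)=-\Delta x$.
- Given $(y,\theta,g_\theta)$, the variable $W$ is a centered Gaussian of variance at most $\pi^2\Delta/4\le1/(40T)$.

Thus clipping changes $W$ by at most $e^{-10T}$ in $L^2$, and $\mathbb Ee^{2w}\le\mathbb Ee^{2W}\le2$. The error of $\tilde D^f$ is independent of $\dot g_\theta$, so
$$\|\hat w-w\|_2\le e^{-10T}+\tfrac\pi2\sqrt\Delta\cdot3e^{-2T}\le e^{-2T}.$$

Jensen's inequality gives $\mathbb E_ge^w\ge1$ for every $y$. By (F3), the law after this step is within total variation
$$\mathbb E|e^{\hat w}-e^w|\le\|\hat w-w\|_2\,\big(e+\|e^w\|_2\big)\le5e^{-2T}$$
of $\nu^f_{t+\Delta}$. There are $\lceil100T\sigma^{-2}\rceil$ steps. For large $K_1$, the law of $y$ on reaching step 6 is therefore within $e^{-T}$ of $\nu^f_{\sigma^{-2}}$.

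**Step 3: the final correction.** Let $\nu$ be the law of $Y=x+\sigma\xi$ for $x\sim p$. Write $\bar h=\mathbb E[h(S(x))\mid Y]$, and note that $\bar f=\mathbb E[f(x)\mid Y]\ge\bar h$. The desired output law is $\bar h\nu/Z$, and the ideal proposal is $\bar f\nu/\mathbb E_pf$.

Let $\mu$ be the subprobability law of the output of one round. Step 2 and (8) give
$$\big\|(\mathbb E_pf)\,\mu-\min\{\bar f,h(S(Y))\}\,\nu\big\|_1\le3e^{-T}\,\mathbb E_pf\le12\rho Ze^{-T}\le\eta Z/10.$$
The second inequality uses $\mathbb E_pf\le2\rho(Z+m)\le4\rho Z$. The third holds for large $K_1$, because $\rho\le2e^n$ and $\sigma\le\eta$.

Since $\bar h\le\bar f$ and $\log(h+m)$ is $\Lambda$-Lipschitz,
$$\begin{aligned}\big\|\min\{\bar f,h(S(Y))\}\,\nu-\bar h\nu\big\|_1&\le\mathbb E\,|h(S(Y))-h(S(x))|\\&\le(Z+m)\,\mathbb E\big[e^{\Lambda\sigma\|S(\xi)\|}-1\big]\le\eta Z/10.\end{aligned}$$
The last step uses $\Lambda\sigma\kappa\le\eta/K$ with $K$ large.

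By (F3), the output is within $\eta/5$ of the target. Each round accepts with probability at least $(1-\eta/5)Z/\mathbb E_pf\ge1/(5\rho)$ and costs $O(\sigma^{-2}T^{k+4})$ expected calls. Wald's identity gives the stated cost. ∎

### A.4 Proof of Proposition 4.6 and Theorem 4.1(ii)

Theorem 4.1(ii) is the case $\ell=u=h$. Write $\rho=\rho_n(\ell,u)\le2e^\epsilon$. We may assume that $\rho>160$ and $\delta=\kappa^{-n/K}$. Let $M$ be the largest integer with $20M<\rho$, so that $M\le e^\epsilon/10$.

**Step 1: matching moments.** The continuous functions $F$ on the cube with
$$\ell+m<F<20M(u+m)$$
form a nonempty open convex set that contains no polynomial of degree at most $n$. By Hahn–Banach, some nonzero signed measure $\mu$ annihilates these polynomials and has positive integral against every such $F$. Taking the infimum over $F$ gives
$$\int(\ell+m)\,d\mu^+\ge20M\int(u+m)\,d\mu^-.$$

The measures $\mu^+$ and $\mu^-$ have equal mass. Normalize them to probability measures $\mu_1$ and $\mu_0$. These agree on all polynomials of degree at most $n$, and
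$$\frac1M\,\mathbb E_{\mu_1}\ell\ge19\,(\mathbb E_{\mu_0}u+m).\tag{9}$$

**Step 2: the distributions.** By a volume argument, the ball of radius $1/2$ in dimension $\lceil\log_2M\rceil$ contains points $v_1,\dots,v_M$ at pairwise distance at least $1/4$.

Fix a hidden index $i^*$. Draw $I$ uniformly from $\{1,\dots,M\}$. Draw $z\sim\mu_1$ if $I=i^*$, and $z\sim\mu_0$ otherwise. Let $p$ be the law of $x=(v_I,z/\kappa)$, and let $S(x)=z$. Then $\|x\|\le1$, because $\kappa\ge2\sqrt k$.

By (9), $\mathbb E_p\ell(S)\ge m$, and every permitted target gives cluster $i^*$ probability at least $19/20$. Let $p^0$ be the law in which every cluster uses $\mu_0$, and let $D^0$ be its denoiser.

**Step 3: the approximate denoiser.** Put $t_0=128\log(4M/\delta^2)$. Define $\hat D$ as follows.

- For $t\le t_0$, let $\hat D=D^0$.
- For $t>t_0$, let $\hat\imath$ index the center nearest to the first block of $y/t$. Return the exact denoiser of $p(\cdot\mid I=\hat\imath)$.

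We verify (3). For $t>t_0$, the denoiser $D$ is the posterior average of the cluster denoisers. A Gaussian tail bound then gives
$$\mathbb E\|\hat D-D\|^2\le4\Pr(\hat\imath\ne I)\le4Me^{-t/128}\le\delta^2.$$

For $t\le t_0$, let $\phi$ and $\phi^0$ be the densities of $y$ under $p$ and $p^0$. Since $\|D^0\|\le1$,
$$\int\phi\,\|D-D^0\|\le\int\|\phi D-\phi^0D^0\|+\int|\phi-\phi^0|.$$
After integrating out the first block, the right side is bounded by a sum of $k+2$ terms of the form
$$\mathbb E_\xi\Big|\int\chi(z)\sum_js^jH_j(\xi,z/\sqrt k)\,d(\mu_1-\mu_0)(z)\Big|,\qquad s=\frac{\sqrt{tk}}{\kappa},$$
where $\chi$ is either $1$ or a coordinate of $z/\kappa$.

Summands with $j<n$ vanish by moment matching. By (F1) and $j!\ge(j/e)^j$, each term is therefore at most $2\sum_{j\ge n}(es^2/n)^{j/2}$. Since $n\ge K\epsilon$, we have $t_0\le128n(1+2\log\kappa)/K$, and hence $es^2/n\le1/(2\kappa)$ for large $K$. Using $\|D-D^0\|\le2$, we obtain, again for large $K$,
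$$\mathbb E\|D-D^0\|^2\le8(k+2)\,\kappa^{-n/2}\le\delta^2.$$

**Step 4: search.** Suppose that the algorithm has cost at most $Q$ on each of these instances. Decode its output to the nearest center. Gaussian noise of level $\sigma$ changes the decoded cluster with probability at most $Me^{-1/(128\sigma^2)}\le1/20$. So the decoded index equals $i^*$ with probability at least $19/20-1/20-1/10=4/5$. By Markov's inequality, with probability at least $1/2$ this happens within $4Q$ calls.

An answer of $\hat D$ depends on $i^*$ only through whether $t>t_0$ and $\hat\imath=i^*$. Fix the algorithm's random choices, and run it for at most $4Q$ calls against the version of $\hat D$ with no special cluster. It inspects at most $4Q$ indices and outputs at most one more. If $i^*$ is any other index, the real run is identical up to that point and has not succeeded.

Averaging over a uniform $i^*$ gives $(4Q+1)/M\ge1/2$. Since $M\ge\rho/20-1$, we conclude that $Q\ge\rho/160-1$. ∎

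### A.5 Proofs of the Corollaries

In both upper bounds, if the requested $\sigma$ is larger than Theorem 4.1 allows, we run STEBI at the largest allowed level and add Gaussian noise. The stated accuracy and cost bounds absorb this change.

**Corollary 4.2(i).** Put $\epsilon'=\epsilon+2\alpha$ and $m=e^{-\epsilon'}$. For each budget, apply Jackson's theorem to the ramp that falls from $3/4$ at $b_i$ to $1/4$ at $b_i+\gamma$. This gives a polynomial $r_i:[-1,1]\to[1/8,7/8]$ of degree $O(1/\gamma)$, with $r_i\ge5/8$ for $z\le b_i$ and $r_i\le3/8$ for $z\ge b_i+\gamma$.

Let $\zeta=m/(4k)$ and $J=\lceil32\log(1/\zeta)\rceil$, and define
$$g_i(z)=\Pr\big[\mathrm{Bin}(J,r_i(z))\ge J/2\big].$$
This is a polynomial of degree $O(\epsilon'/\gamma)$. By Hoeffding's inequality, $g_i\ge1-\zeta$ for $z\le b_i$, and $g_i\le\zeta$ for $z\ge b_i+\gamma$.

Let $\varphi_i$ be $(g_i-\zeta)/(1-2\zeta)$ clipped to $[0,1]$, so that $|\varphi_i-g_i|\le\zeta$. With $z_0$ denoting the return, set
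$$h(z)=e^{\alpha(z_0-1)}\prod_{i=1}^{k-1}\varphi_i(z_i).$$
Then $q_h$ is a $\gamma$-softening of $q_b^*$, and $\mathbb E_ph\ge m$.

Each binomial term has logarithmic derivative in $r_i$ of absolute value at most $8J$. Markov's polynomial inequality gives $|r_i'|=O(\gamma^{-2})$. Hence $|g_i'|\le O(J\gamma^{-2})(\varphi_i+\zeta)$, and $\log(h+m)$ is $O(\epsilon'/\gamma^2)$-Lipschitz.

Replace each $\varphi_i$ by $g_i$, and replace the exponential by a Taylor polynomial of degree $O(\epsilon')$ with error at most $m/4$. The result is a polynomial of degree $O(\epsilon'/\gamma)$ within $m/2$ of $h$. Adding $3m/2$ to it shows that $\rho_n(h)\le2$ for some $n$ with $\epsilon'\le n=O(\epsilon'/\gamma)$. Now apply Theorem 4.1(i). ∎

**Corollary 4.2(ii).** Use a single statistic, the cost, with budget $0$ at the middle of its range. Let $\ell$ be the ramp from $1$ at $-\gamma$ to $0$ at $0$. Let $u$ be the ramp from $1$ at $\gamma$ to $0$ at $2\gamma$. Every $\gamma$-softening has its weight between $\ell$ and $u$, and $\mathbb E_p\ell\ge m$ implies that the budget is met with probability at least $m$.

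We claim that for $\gamma\le1/8$ and $n\ge2\epsilon$,
$$\log\rho_n(\ell,u)\ge\epsilon-9\sqrt{\gamma n\epsilon}.\tag{10}$$

Let $P$ attain $\rho=\rho_n(\ell,u)$. Put $B=(1+m)/m$, so that $\epsilon\le\log B\le2\epsilon$. The positive polynomial $\tilde P=P/(\rho m)$ is at most $B$ on $[-1,1]$, at most $1$ on $[2\gamma,1]$, and at least $B/\rho$ at $-\gamma$.

Put $s=(\log B)/(2n)\le1/2$. If $s\le3\gamma$, the right side of (10) is negative and there is nothing to prove. Otherwise consider the disc of radius $s$ about $2\gamma$, slit along $[2\gamma,2\gamma+s]$. In this disc $|z|\le3/4$, so $|\mathrm{Im}\arccos z|\le2s$. By (F2), $\log|\tilde P|\le\log B+2ns=2\log B$ on the circle, while $\log|\tilde P|\le0$ on the slit.

The harmonic measure of the circle seen from $-\gamma$ is $\frac4\pi\arctan\sqrt{3\gamma/s}$. The two-constants theorem (Ransford, 1995) gives
$$\log(B/\rho)\le\frac8\pi\sqrt{3\gamma/s}\,\log B=\frac8\pi\sqrt{6\gamma n\log B}\le9\sqrt{\gamma n\epsilon},$$
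which proves (10).

Take $n=\lfloor\lambda^2\epsilon/(81\gamma)\rfloor$. Then $\rho_n(\ell,u)\ge e^{(1-\lambda)\epsilon}$. For large $K$, the hypotheses of the corollary imply those of Proposition 4.6, which gives the result. ∎

**Corollary 4.3.** Take $h=e^{r-\max r}$ and $\epsilon=2\sqrt k\Lambda$. Then (2) holds for every $p$, and $\log(h+m)$ is $\Lambda$-Lipschitz.

For $z$ in the cube, let $U$ have independent coordinates, where $U_i$ is the average of $\lceil\Lambda^2\rceil$ independent signs of mean $z_i$. The Bernstein polynomial $P(z)=\mathbb E[(h+m)(U)]$ has degree at most $k\lceil\Lambda^2\rceil$. Hoeffding's lemma gives
$$\mathbb Ee^{\Lambda\|U-z\|}\le(2\sqrt e)^k.$$
By this bound and Jensen's inequality, $P/(h+m)$ lies between $(2\sqrt e)^{-k}$ and $(2\sqrt e)^k$. Hence $\rho_n(h)\le(4e)^k$ for $n=2k\lceil\Lambda^2\rceil\ge\epsilon$, and Theorem 4.1(i) applies. ∎
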